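# From two normal spaces to a product of planar quadrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Brand's PPQ theorem concerns a $d$-dimensional manifold patch that is an orthogonal product of plane conics and straight lines. It says that the quadrics containing the patch, and their decomposition into planar factors, can be recovered with probability 1 from $O(d^2)$ random samples. We give a short proof with no case analysis. The fitted quadrics supply the normal spaces at two points, and the planes of the conics are eigenspaces of the squared difference of the two normal projectors. For noise-free, independent samples that have densities on the patch, $2d(d+1)$ samples and one base point suffice.

---

Dimensionality reduction often seeks coordinates on a data manifold $\mathcal M\subset\mathbb R^D$ that preserve lengths measured along $\mathcal M$. Straight-line distances between samples only approximate those lengths. Brand [2] observed that exact coordinates are available when $\mathcal M$ is locally a *product of planar quadrics* (PPQ): once the factor curves are known, arc length along each one is a coordinate. His main result [2, Theorem 2] is that the factors can be found from finitely many samples.

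The proof in [2], the only one we know, fits a quadric to the data and diagonalizes its quadratic part. This leaves two difficulties:

1. The diagonalization produces $2d$ axes, which must then be matched into planes by regressions on the data.
2. Repeated eigenvalues leave some axes undetermined. Parabolas, lines, circles and accidental coincidences each need their own treatment.

This paper avoids both by diagonalizing a different matrix. Between two points of $\mathcal M$, the normal of each conic turns through some angle $\theta_i$. The squared difference of the two normal projectors is then multiplication by $\sin^2\theta_i$ on the whole plane of that conic, whatever its type. The angles can be varied separately, so at a random point these numbers are distinct, and the eigenspaces are the planes themselves.

The ingredients have a long history. The PPQ model, the nullspace fit and the arc-length coordinates are Brand's. Reading normals from the gradients of fitted polynomials is the idea behind generalized PCA [10]; see [3] for general varieties. Principal angles are due to Jordan [6], and the squared difference of two projectors is Davis's separation operator [4], whose two-dimensional eigenspaces are well known (see, e.g., [1]). Separating blocks by the spectrum of a generic matrix is also standard [8]. Other methods for factoring a sampled manifold use Laplacian eigenfunctions [11] or the holonomy of estimated tangent spaces [9]. Those are approximations, and the latter needs intrinsic curvature, which PPQ manifolds lack. Our contribution is to identify the PPQ factor planes with the principal planes of two normal spaces, and to derive the theorem from this.

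## 1 Preliminaries

As in [2], we work around a given point $\mathbf p\in\mathcal M$, which we take as the origin. Let $E_0,E_1,\dots,E_r$ be mutually orthogonal subspaces of $\mathbb R^D$, where $0\le r\le d$, $\dim E_0=d-r$, and $E_1,\dots,E_r$ are planes. Their sum $U$ has dimension $n\doteq d+r\le 2d$. Write $\pi_i$ for the orthogonal projection of $U$ onto $E_i$.

For $i\ge1$, let $C_i\subset E_i$ be an ellipse, parabola or hyperbola through $\mathbf 0$, with quadratic equation $q_i=0$. We regard $q_i$ as a function on $U$ by composing it with $\pi_i$. A **PPQ patch** is a connected, relatively open neighborhood $\mathcal M$ of $\mathbf 0$ in
$$E_0+C_1+\dots+C_r .$$
The space $E_0$ collects the straight factors, including any smooth arcs of degenerate conics. Neither $r$, the subspaces nor the conics are known in advance.

Let $V$ be the space of polynomials on $U$ of degree at most 2 with no constant term, and put
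$$I\doteq\{f\in V: f=0\text{ on }\mathcal M\}.$$
If $\mathbf T_{\mathbf p}$ is an orthonormal basis of $U$, each $f\in I$ can be written $\mathbf x'^\top\mathbf F_{\mathbf p}\mathbf x'$, with $\mathbf F_{\mathbf p}$ symmetric and $\mathbf x'=[\mathbf x^\top\mathbf T_{\mathbf p},1]^\top$. This is the matrix $\mathbf F_{\mathbf p}$ of [2]. It is not unique, and we will recover every choice of it. (When $r<d$ one may enlarge $U$ to $2d$ dimensions, as in [2]. A quadric in the larger space contains $\mathcal M$ exactly when its equation restricts to a member of $I$.)

We use two standard facts.

**(A)** A polynomial of degree at most 2 on a plane that vanishes on an arc of a nondegenerate conic is a scalar multiple of the conic's equation. This holds because five points, no three collinear, determine a conic.

**(B)** A real analytic function on a connected real analytic manifold, such as $\mathcal M$, either vanishes identically or vanishes only on a set of measure zero. (See [7], applied in charts.)

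## 2 Factorization via normal spaces

**Theorem 1.** *(PPQ) Let $\mathcal M$ be a PPQ patch. Let $\mathbf x_1,\dots,\mathbf x_N$ be independent samples, each having a density with respect to volume on $\mathcal M$, where*
$$N\ \ge\ \tbinom{n+1}{2}+d .$$
*In particular, $N=2d(d+1)$ is always enough. Then, with probability 1:*

*(a) $I=\operatorname{span}\{q_1,\dots,q_r\}$.*

*(b) The samples span $U$, and the members of $V$ that vanish at all the samples are exactly the members of $I$.*

*(c) Let $\mathbf P(\mathbf x)$ be the orthogonal projector of $U$ onto $\{\nabla f(\mathbf x):f\in I\}$. The operator*
$$\mathbf S\doteq\big(\mathbf P(\mathbf x_1)-\mathbf P(\mathbf 0)\big)^2$$
*has kernel $E_0$, and its eigenspaces for nonzero eigenvalues are exactly $E_1,\dots,E_r$.*

The theorem is a recovery procedure. By (b), the span of the samples is $U$, and one homogeneous linear system gives $I$, hence every $\mathbf F_{\mathbf p}$. By (c), one eigendecomposition gives the factor spaces. By (a), restricting $I$ to the plane $E_i$ gives the multiples of $q_i$, hence the conic $C_i$, and each $f\in I$ is the sum of the planar quadrics $f\circ\pi_i$. This is the PPQ decomposition.

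*Proof.* Since $\mathcal M$ is open in the product, it contains a box $B_0+B_1+\dots+B_r$, where $B_0$ is a ball about $\mathbf 0$ in $E_0$ and each other $B_i$ is an arc of $C_i$ about $\mathbf 0$. Each $B_i$ spans $E_i$.

(a) Clearly $q_i\in I$. Conversely, let $f\in I$ have Hessian $\mathbf H$, so that
$$f(\mathbf u+\mathbf v)=f(\mathbf u)+f(\mathbf v)+\mathbf u^\top\mathbf H\mathbf v .$$
If $\mathbf u\in B_i$ and $\mathbf v\in B_j$ with $i\ne j$, all three values of $f$ are zero, so $\mathbf u^\top\mathbf H\mathbf v=0$. By bilinearity this holds for all $\mathbf u\in E_i$ and $\mathbf v\in E_j$, and therefore $f=\sum_{i=0}^r f\circ\pi_i$. The term $i=0$ is zero because $f$ vanishes on the ball $B_0$. Every other term is a multiple of $q_i$ by (A).

(b) Let $I_k\supseteq I$ consist of the members of $V$ that vanish at the first $k$ samples. Condition on those samples. If $I_k\neq I$, choose $f\in I_k\setminus I$. By (B), $f(\mathbf x_{k+1})\ne0$ almost surely, so $\dim I_{k+1}<\dim I_k$. The $q_i$ are linearly independent, so $I$ has codimension $\binom{n+1}2+n-r\le N$ in $I_0=V$. Hence $I_N=I$ almost surely. By (a), $I$ contains no nonzero linear form, so the samples then span $U$.

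(c) For $\mathbf x\in\mathcal M$, let $\mathbf a_i(\mathbf x)\doteq\nabla q_i(\mathbf x)/\|\nabla q_i(\mathbf x)\|\in E_i$ be the unit normal of $C_i$ at $\pi_i\mathbf x$. By (a),
$$\mathbf P(\mathbf x)=\sum_{i=1}^r\mathbf a_i(\mathbf x)\,\mathbf a_i(\mathbf x)^\top .$$
For unit vectors $\mathbf a,\mathbf b$ in a plane, the $2\times2$ matrix $\mathbf a\mathbf a^\top-\mathbf b\mathbf b^\top$ has trace zero, so its square is a multiple of the identity. Taking the trace of the square shows that the multiple is $1-(\mathbf a^\top\mathbf b)^2$. Applying this in each plane gives
$$\big(\mathbf P(\mathbf x)-\mathbf P(\mathbf 0)\big)^2=\sum_{i=1}^r\lambda_i(\mathbf x)\,\pi_i,\qquad \lambda_i(\mathbf x)\doteq1-\big(\mathbf a_i(\mathbf x)^\top\mathbf a_i(\mathbf 0)\big)^2. \tag{1}$$

Fix $i\ge1$. The arc $B_i$ is not straight, so at some $\mathbf u\in B_i$ its normal is not parallel to its normal at $\mathbf 0$. Then $\lambda_i(\mathbf u)>0$, while $\lambda_j(\mathbf u)=0$ for $j\ne i$ because $\pi_j\mathbf u=\mathbf 0$. Thus none of the analytic functions $\lambda_i$ and $\lambda_i-\lambda_j$ vanishes identically on $\mathcal M$. By (B), the numbers $\lambda_i(\mathbf x_1)$ are almost surely nonzero and distinct, and (1) gives the claim. □

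The base point may itself be a further independent sample, as one sees by conditioning on it. The proof excludes only a null set of $N$-tuples, so independence can also be replaced by the existence of a joint density.

## 3 Arc-length parameterizations

Let $s_i$ be signed arc length from $\mathbf 0$ along the branch of $C_i$ containing $\mathbf 0$, taken modulo the perimeter when $C_i$ is an ellipse. Because $\mathcal M$ is connected, $\pi_i\mathcal M$ lies in that branch. As in [2], the decomposition yields exact coordinates.

**Corollary 1.** *(Isometry) Under the hypotheses of Theorem 1, the samples almost surely determine the map*
$$\mathbf x\mapsto\big(\pi_0\mathbf x,\ s_1(\pi_1\mathbf x),\dots,s_r(\pi_r\mathbf x)\big)$$
*up to the order and signs of the $s_i$. Near each point of $\mathcal M$, lifting the periodic coordinates to real numbers makes this map an isometry onto an open subset of $\mathbb R^d$.*

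*Proof.* Theorem 1 determines $E_0$ and the conics. If $\gamma_i$ is the unit-speed parameterization corresponding to $s_i$, the local inverse of the map is $(\mathbf z,s_1,\dots,s_r)\mapsto\mathbf z+\sum_i\gamma_i(s_i)$. In orthonormal coordinates on $E_0$, its partial derivatives are orthonormal, because the spaces $E_i$ are mutually orthogonal. □

## 4 Examples

The following examples are among the repeated-eigenvalue cases that [2] treats separately. Formula (1) covers them all.

*Two parabolas.* Take $q_i=u_i^2-v_i$ in coordinates $(u_1,v_1,u_2,v_2)$. The Hessian of $t_1q_1+t_2q_2$ is $\operatorname{diag}(2t_1,0,2t_2,0)$, so no choice of weights separates the two ordinates. In contrast, $\lambda_i=4u_i^2/(1+4u_i^2)$. A sample with $u_1=\frac12$ and $u_2=1$ gives $\mathbf S=\operatorname{diag}(\frac12,\frac12,\frac45,\frac45)$.

*A flat torus.* For a product of unit circles, the Hessian of $\sum_i q_i$ is scalar when the $q_i$ have their usual normalization, and it distinguishes no direction. Here $\lambda_i=\sin^2 s_i$, and these values are almost surely distinct.

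*A cylinder.* For a conic times a line, $d=2$ and $n=3$. The theorem asks for eight samples besides $\mathbf p$, which is the classical count of nine points for a quadric surface. The kernel of $\mathbf S$ is the direction of the rulings.

## 5 Discussion

The recovery uses a span, a nullspace and the eigendecomposition of one symmetric matrix of order at most $2d$. It never needs the type of a conic. Parts (a) and (b) also prove a point that [2] takes for granted, namely that the fit returns only combinations of the factor equations. The sample count is exact for this linear fit: with fewer than $\binom{n+1}2+d$ samples, the members of $V$ that vanish on them form a space of dimension greater than $r$.

Like the original theorem, ours concerns exact data. On a small patch the eigenvalues $\lambda_i$ and their gaps are small, and we make no claim about stability under noise. Assembling local coordinates into global ones, the other subject of [2], is a separate problem that plays no part in the PPQ theorem; see [5] for the relevant rigidity theory.
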